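\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newcommand{\M}{\bm{M}}
\newcommand{\LL}{\bm{L}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\Lt}{{L^2_{\rho_{\mathcal X}}}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Short Convergence Proof for Decentralized Robust Kernel-Based Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu, Shi and Zhou bounded the distance between decentralized robust kernel gradient descent and centralized least squares gradient descent, and deduced optimal learning rates. We give a short proof of these results. The difference of the two iterations satisfies one linear recursion, whose main source term sums to zero over the network and stays small at all times. One estimate for this recursion gives the RKHS bound, and a second converts it into the mean square bound. Apart from textbook facts, only two Bernstein inequalities are quoted. The resulting bounds have fewer terms, and the optimal rates follow under weaker conditions on the local sample size and the robustness parameter.
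\end{abstract}

\section{Introduction}

In decentralized learning, each agent of a network keeps its own sample and exchanges estimates only with its neighbors. The basic statistical question is whether every agent can learn as well as one machine holding all the data. We study this question for robust kernel regression, in the setting of Yu, Shi and Zhou \cite{YSZ}.

Let $\rho$ be a Borel probability measure on $\mathcal X\times\mathbb R$, with $\mathcal X$ a compact metric space, and let $f_\rho(x)=\int y\,d\rho(y|x)$. Let $K$ be a Mercer kernel on $\mathcal X$, with reproducing kernel Hilbert space (RKHS) $\HK$ and $K_x=K(x,\cdot)$. The loss of a residual $\xi$ is $W(\xi^2/\sigma^2)$, where $\sigma>0$ and, for some $p,c_p,C_W>0$,
\begin{equation}\label{window}
W'_+(0)>0,\qquad 0<W'(x)\le C_W,\qquad |W'(x)-W'_+(0)|\le c_px^p\qquad(x>0).
\end{equation}
An i.i.d.\ sample $D$ from $\rho$ is split into parts $D_1,\dots,D_m$ of size $n=|D|/m$, with $m\ge2$. Given a communication matrix $\M$ and a stepsize $\alpha$, the algorithm of \cite{YSZ} starts from $f_{0,D_u}=0$ and sets
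\begin{equation}\label{alg}
f_{t+1,D_u}=\sum_v[\M]_{uv}\Big(f_{t,D_v}-\frac{\alpha}{n}\sum_{(x,y)\in D_v}W'\Big(\frac{(f_{t,D_v}(x)-y)^2}{\sigma^2}\Big)\big(f_{t,D_v}(x)-y\big)K_x\Big).
\end{equation}

On one machine, kernel gradient descent was analyzed in \cite{YRC,LZ} for the square loss and in \cite{GHS} for robust losses. A recent divide-and-conquer analysis of the robust case is \cite{MMG}. For decentralized least squares, optimal rates are due to Richards and Rebeschini \cite{RR} in expectation, and to Richards, Rebeschini and Rosasco \cite{RRR} in probability, with random features. The method of \cite{RR,RRR} centers both the decentralized and the centralized iteration at the population iteration, and expands their difference over paths in the network. The proof in \cite{YSZ} follows this method and estimates seven terms separately. We know of no shorter proof in the literature.

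Here the two iterations are subtracted directly. This usually has a cost: the source term involves the centralized iterate, which depends on all the data and whose norm can grow with time. However, the source term depends on that iterate only through its residuals. These are the image of the output vector under a contraction determined by the inputs, so conditioning on the inputs removes the cost. The rest of the comparison is deterministic, and it needs neither path expansions nor a capacity assumption.

Several ingredients are borrowed. The linearization of the loss and the $\sqrt t$ bound on the iterates come from \cite{GHS} and \cite[Proposition 11]{YSZ}. Comparing local covariance operators with the population one, which commutes with averaging, is an idea of \cite{RR}. Measuring their difference relative to a regularized covariance is standard; see, e.g., \cite{LC,FS}. Conditioning on the inputs, and adding a damping term to both sides of an evolution equation, are classical devices.

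\medskip
\noindent\textbf{Notation.} We write $\vee,\wedge$ for maximum and minimum. The constant in $a\lesssim b$ depends only on $K,\rho,W$ and the constants in the hypotheses, and $a\cong b$ means $a\lesssim b\lesssim a$. As in \cite{YSZ}, $\lesssim_\delta$ also allows a logarithmic factor independent of $\delta$, here a fixed power of $\log(2|D|t)$. Throughout, $0<\delta<1$ and $C_\delta=(\log\frac2\delta)^{4\vee(2p+2)}$.

\section{Main results and discussions}

\subsubsection*{The network}
The matrix $\M$ is nonnegative and doubly stochastic, and the second largest modulus $\gamma$ of its eigenvalues lies in $(0,1)$. Up to time $t$, the network enters our estimates only through
\[
\Theta=\sum_{k=0}^{t-1}\nu_k,\qquad\text{where}\quad \nu_k=1\wedge\max_u\sum_v\Big|[\M^k]_{uv}-\frac1m\Big|.
\]
Note that $1\le\Theta\le t$. All five theorems of \cite{YSZ} rely on its quoted Lemma 1, which asserts that
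\begin{equation}\label{mix}
\nu_k\le2\sqrt m\,\gamma^k\qquad(k\ge0).
\end{equation}
This holds for symmetric or normal $\M$, and for every $\M$ if $\gamma$ is read as the second singular value. It can fail otherwise, so we state explicitly where we use it.

\subsubsection*{Framework and main results}
Put $\kappa=\sup_x\sqrt{K(x,x)}$ and $Lf=\int f(x)K_x\,d\rho_{\mathcal X}$, where $\rho_{\mathcal X}$ is the marginal of $\rho$. We exclude the trivial case $L=0$. For $f\in\HK$ we have $\|f\|_\Lt=\|L^{1/2}f\|_K$. The assumptions of \cite{YSZ} are \eqref{window} and
\begin{gather}
0<\alpha\le\kappa^{-2}\big(W'_+(0)^{-1}\wedge C_W^{-1}\big),\label{step}\\
\int|y|^q\,d\rho(y|x)\le B_\rho\,q!\,M_\rho^q\qquad(q\in\mathbb N_+,\ x\in\mathcal X),\label{moment}\\
f_\rho=L^rg_\rho\quad\text{for some } r>\tfrac12,\ g_\rho\in\Lt,\label{source}\\
\mathcal N(\lambda):=\operatorname{Tr}\big[L(L+\lambda I)^{-1}\big]\le C_0\lambda^{-s}\quad(\lambda>0)\quad\text{for some }0<s\le1.\label{capacity}
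\end{gather}
We always assume \eqref{window} and \eqref{step}--\eqref{source}; in particular $f_\rho\in\HK$. Put $\eta=\alpha W'_+(0)$. The centralized iteration is
\[
\wh f_{0,D}=0,\qquad \wh f_{t+1,D}=\wh f_{t,D}-\eta\nabla_D(\wh f_{t,D}),\qquad\text{where}\quad\nabla_S(f)=\frac1{|S|}\sum_{(x,y)\in S}(f(x)-y)K_x .
\]
Each bound in the four theorems below holds with probability at least $1-\delta$, simultaneously for all agents $u$. The first theorem is our basic estimate.

\begin{thm}\label{T1}
For $t\in\mathbb N_+$, let
\[
\Delta=\frac{\alpha\Theta}{\sqrt n}+\frac{\alpha t}{\sqrt n}\Big(1\wedge\frac{\alpha\Theta}{\sqrt n}\Big)+\alpha t^{p+\frac32}\sigma^{-2p}.
\]
Then $\|f_{t,D_u}-\wh f_{t,D}\|_K\lesssim_\delta C_\delta\Delta$ and
\[
\|f_{t,D_u}-\wh f_{t,D}\|_\Lt\lesssim_\delta C_\delta\Big[\sqrt{\frac{\alpha\Theta}{n}}+\alpha^{\frac12}t^{p+1}\sigma^{-2p}+\frac{\Delta}{\sqrt n}\Big].
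\]
\end{thm}

Bounding $\Theta$ in terms of $\gamma$ gives the main theorem of \cite{YSZ}.

\begin{thm}\label{T2}
For all $t,\bar t\in\mathbb N_+$,
\[
\|f_{t,D_u}-\wh f_{t,D}\|_\Lt\lesssim_\delta c_\alpha C_\delta\Big[\frac{\alpha^{\frac12}}{1-\gamma}\sqrt{\frac mn}+\frac{\alpha^{\frac32}\bar t^{\frac12}t}{n}+\frac{\alpha t(\sqrt m\gamma^{\bar t}\wedge1)}{\sqrt n}+\alpha^{\frac12}\Big(t^{p+1}+\frac{t^{p+2}}{\sqrt n}\Big)\sigma^{-2p}\Big],
\]
where $c_\alpha=1$ if \eqref{mix} holds, and $c_\alpha=1\vee\alpha^{-1/2}$ otherwise.
\end{thm}

The bound in \cite[Theorem 1]{YSZ} consists of these four terms and three further nonnegative ones, and is stated under \eqref{capacity} and $t\ge2\bar t\ge4$. Its constant is required to be independent of $|D|,m,n,t,\bar t$ and $\gamma$, which $c_\alpha$ is. So Theorem \ref{T2} contains that theorem, even for matrices that violate \eqref{mix}.

For the learning rates we set
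\begin{equation}\label{tuning}
T=|D|^{\frac1{2r+s}},\qquad t=\lceil T\rceil,\qquad \bar t=\frac{2\log(|D|T)}{1-\gamma}=\frac{2(2r+s+1)}{(2r+s)(1-\gamma)}\log|D|.
\end{equation}

\begin{thm}\label{T3}
Assume \eqref{capacity}, \eqref{tuning} and $\alpha\cong1$. If $n\ge\bar t\,T^{2r+\frac s2}$, or more generally if $n\gtrsim\Theta T^{2r}$, then
\[
\|f_{t,D_u}-f_\rho\|_\Lt\lesssim_\delta C_\delta\big[T^{-r}+T^{p+1}\sigma^{-2p}\big].
\]
For $\sigma\ge T^{\frac{p+r+1}{2p}}$, the bracket is at most $2|D|^{-\frac r{2r+s}}$.
\end{thm}

This contains \cite[Theorem 2]{YSZ}. It uses only the first of the three lower bounds on $n$ and the first of the two on $\sigma$ imposed there, and it does not need $r+s>1$. The excess generalization error of $f$ equals $\|f-f_\rho\|_\Lt^2$, so squaring gives \cite[Theorem 3]{YSZ}. The next result contains \cite[Theorems 4 and 5]{YSZ} whenever \eqref{mix} holds.

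\begin{thm}\label{T4}
Assume \eqref{mix} and $\alpha\cong1$.

{\rm(a)} For $t\in\mathbb N_+$ and $\bar t=2\log(|D|t)/(1-\gamma)$,
\[
\|f_{t,D_u}-\wh f_{t,D}\|_K\lesssim_\delta C_\delta\Big[\frac{\bar t}{\sqrt n}+\frac{\bar t\,t}{n}+t^{p+\frac32}\sigma^{-2p}\Big].
\]

{\rm(b)} Under \eqref{capacity} and \eqref{tuning}, if $n\ge\bar t\,T^{2r+\frac s2-\frac12}\vee\bar t\,T^{r+\frac12}$, then
\[
\|f_{t,D_u}-f_\rho\|_K\lesssim_\delta C_\delta\big[T^{\frac12-r}+T^{p+\frac32}\sigma^{-2p}\big].
\]
For $\sigma\ge T^{\frac{p+r+1}{2p}}$, the bracket is at most $2|D|^{-\frac{r-1/2}{2r+s}}$.
\end{thm}

Condition \eqref{mix} cannot be omitted here: Section \ref{S7} shows that \cite[Theorem 4]{YSZ} is false without it. That section is not used in the proofs.

\section{Key recursion and basic lemmas}

Let $L_vf=\frac1n\sum_{(x,y)\in D_v}f(x)K_x$ and $L_D=\frac1m\sum_vL_v$. By \eqref{step}, the operators $\eta L$, $\eta L_v$, $\eta L_D$ lie between $0$ and $I$. For $\lambda>0$ put $L_\lambda=L+\lambda I$ and
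\[
\|h\|_\lambda^2=\|L_\lambda^{1/2}h\|_K^2=\|h\|_\Lt^2+\lambda\|h\|_K^2 .
\]
For $F=(F_v)\in\HK^m$, every norm of $F$ means the maximum over $v$ of that norm of $F_v$. Operators on $\HK$ act componentwise, and we set $(\M F)_u=\sum_v[\M]_{uv}F_v$ and $(\LL F)_v=L_vF_v$. Then $\M$ is a contraction in every such norm and commutes with $L$. Call $F$ \emph{centered} if $\sum_vF_v=0$. In that case $\M F$ is centered, and the definition of $\nu_k$ gives
\begin{equation}\label{centered}
\|\M^kF\|_K\le\nu_k\|F\|_K .
\end{equation}

Define $e_j,z_j,E_j\in\HK^m$ by
\begin{gather*}
e_{j,v}=f_{j,D_v}-\wh f_{j,D},\qquad z_{j,v}=\nabla_D(\wh f_{j,D})-\nabla_{D_v}(\wh f_{j,D}),\\
E_{j,v}=\frac1n\sum_{(x,y)\in D_v}\Big(1-\frac{W'(\xi^2/\sigma^2)}{W'_+(0)}\Big)\xi K_x,\qquad\text{where }\xi=f_{j,D_v}(x)-y .
\end{gather*}
Since $\nabla_D=\frac1m\sum_v\nabla_{D_v}$, each $z_j$ is centered. The local step in \eqref{alg} at time $j$ is $f_{j,D_v}-\eta\nabla_{D_v}(f_{j,D_v})+\eta E_{j,v}$. Subtracting $\wh f_{j+1,D}$ gives the key recursion
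\begin{equation}\label{key}
e_0=0,\qquad e_{j+1}=\M\big[(I-\eta\LL)e_j+\eta z_j+\eta E_j\big].
\end{equation}

We quote two results. The first is Bernstein's inequality in Hilbert space \cite[Theorem 3.3]{Pin}. The second is the operator Bernstein inequality \cite{Min} for empirical covariances; see \cite{LC,FS} for versions with explicit constants.

\begin{lem}\label{hilbert}
Let $X_i$ be finitely many independent mean zero vectors in a separable Hilbert space, with $\sum_i\mathbb E\|X_i\|^q\le\frac12q!\,b^2a^{q-2}$ for all integers $q\ge2$. Then $\|\sum_iX_i\|\le2(a+b)\log\frac2\delta$ with probability at least $1-\delta$.
\end{lem}

\begin{lem}\label{operator}
Let $\lambda>0$ and $b=\log\frac{2+1/\lambda}{\delta}$. For each $v$, with probability at least $1-\delta$,
\[
\|L_\lambda^{-1/2}(L-L_v)L_\lambda^{-1/2}\|\lesssim\frac b{n\lambda}+\sqrt{\frac b{n\lambda}},
\]
with a constant depending only on $\kappa$ and $\|L\|$.
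\end{lem}

The last lemma relates $\Theta$ to the spectral gap.

\begin{lem}\label{gap}
Under \eqref{mix}, $\Theta\lesssim\frac{\log(2m)}{1-\gamma}$. In all cases, $\Theta\lesssim\frac{m\log(2t)}{1-\gamma}$.
\end{lem}

\begin{proof}
Suppose that $\nu_k\le b\gamma^{k-k_0}$ for $k_0\le k<t$, where $b\ge1$. Bound the first $k_0+\lceil\frac{\log b}{1-\gamma}\rceil$ terms of $\Theta$ by $1$ and the rest by a geometric series. This gives $\Theta\le k_0+1+\frac{1+\log b}{1-\gamma}$, and the first claim follows.

Let $J$ be the matrix with all entries $1/m$. For $k\ge1$, Cauchy--Schwarz gives $\nu_k\le\sqrt m\,\|(\M-J)^k\|_2$. (This proves \eqref{mix} in the cases listed after it.) We use the classical bound on powers from the Schur form. The matrix $\M-J$ is unitarily similar to $X+Z$, with $X$ diagonal, $Z$ strictly upper triangular, $\|X\|_2=\gamma$ and $\|Z\|_2\le2$. Any word in $X,Z$ with $m$ or more letters $Z$ vanishes. So for $m\le k<t$,
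\[
\|(\M-J)^k\|_2\le\sum_{i<m}\binom ki2^i\gamma^{k-i}\le(2t)^m\gamma^{k-m}.
\]
Now take $k_0=m$ and $b=\sqrt m(2t)^m$.
\end{proof}

\section{Estimates on $z_j$ and $E_j$}

Fix $t$, and put $\Lambda=\log(8|D|t/\delta)$ and $\ell=1+\log t$. For a sufficiently large constant $c\ge1$, let
\begin{equation}\label{param}
\eps=\frac{c\Lambda}{\sqrt n},\qquad\beta=c\Lambda^{2p+1}t^{p+\frac12}\sigma^{-2p},\qquad\lambda=\frac{c\Lambda\ell^2}{n}.
\end{equation}

\begin{pro}\label{P1}
With probability at least $1-\delta$, for all $v$ and all $j<t$,
\[
\|L-L_v\|\le\eps,\qquad\|L_\lambda^{-1/2}(L-L_v)L_\lambda^{-1/2}\|\le\frac1{16\ell},\qquad\|z_j\|_K\le\eps,\qquad\|E_j\|_K\le\beta .
\]
\end{pro}

\begin{proof}
We use $2m+mt+1\le4mt$ events, each with failure probability at most $\delta/(4mt)$.

\emph{The operators.} The operator $L_v-L$ is a sum of $n$ independent mean zero terms of Hilbert--Schmidt norm at most $2\kappa^2/n$. So Lemma \ref{hilbert} gives $\|L-L_v\|\lesssim\Lambda/\sqrt n$. Since $1/\lambda\le n$, Lemma \ref{operator} applies with $b\lesssim\Lambda$ and gives the second bound when $c$ is large.

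\emph{The term $z_j$.} Write $D=\{(x_i,y_i)\}$ and $\omega_i=y_i-f_\rho(x_i)$. Given the inputs, the $\omega_i$ are independent with mean zero, and $\mathbb E|\omega_i|^q\le B_\rho q!(2M_\rho)^q$ by \eqref{moment}. The matrix $G=(K(x_i,x_k)/|D|)_{i,k}$ satisfies $0\le\eta G\le I$. One centralized step multiplies the residual vector by $I-\eta G$. Applying $I-\eta L_D$ to a function does the same to its vector of values at the inputs. Hence
\[
y_i-\wh f_{j,D}(x_i)=h(x_i)+(P\omega)_i,\qquad\text{where}\quad P=(I-\eta G)^j,\quad h=(I-\eta L_D)^jf_\rho .
\]
Define $S_v:\mathbb R^{|D|}\to\HK$ by $S_vw=\frac1n\sum_iw_iK_{x_i}$, with the sum over the indices of $D_v$. Then
\begin{equation}\label{grad}
\nabla_{D_v}(\wh f_{j,D})+Lh=(L-L_v)h-S_vP\omega .
\end{equation}
We have $S_vP\omega=\sum_i\omega_ia_i$, where the vectors $a_i$ depend only on the inputs and
\[
\sum_i\|a_i\|_K^2=\|S_vP\|_{\rm HS}^2\le\|S_v\|_{\rm HS}^2\le\kappa^2/n .
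\]
Given the inputs, therefore, $\sum_i\mathbb E\|\omega_ia_i\|_K^q\le B_\rho q!(2M_\rho\kappa/\sqrt n)^q$ for $q\ge2$, and Lemma \ref{hilbert} yields $\|S_vP\omega\|_K\lesssim\Lambda/\sqrt n$. As $\|h\|_K\le\|f_\rho\|_K$, the vector \eqref{grad} has norm $\lesssim\Lambda/\sqrt n$ for every $v$. Subtracting it from its average over $v$ gives $z_{j,v}$, which proves the third bound.

\emph{The term $E_j$.} By \eqref{moment}, $\mathbb E\exp(|y|/(2M_\rho))\le1+B_\rho$. So $Y=\max_i|y_i|\lesssim\Lambda$ by Markov's inequality and a union bound. Each $f_{j+1,D_u}$ is a convex combination of functions $f-a(f(x)-y)K_x$, with $f=f_{j,D_v}$, $(x,y)\in D_v$ and $0\le a\le\kappa^{-2}$. These satisfy
\[
\|f-a(f(x)-y)K_x\|_K^2\le\|f\|_K^2-2a(f(x)-y)f(x)+a(f(x)-y)^2=\|f\|_K^2+a\big(y^2-f(x)^2\big).
\]
By induction, $\|f_{j,D_v}\|_K\le\sqrt j\,Y/\kappa$. So every residual before time $t$ has $|\xi|\le2\sqrt t\,Y$, and \eqref{window} gives $\|E_j\|_K\le\kappa c_p(2\sqrt t\,Y)^{2p+1}\sigma^{-2p}/W'_+(0)\le\beta$.
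\end{proof}

\section{Estimates on $e_j$}

This section is deterministic. We assume the four bounds of Proposition \ref{P1}.

\begin{pro}\label{P2}
$\displaystyle\max_{j\le t}\|e_j\|_K\le\eta\Theta\eps+\eta t\eps(1\wedge\eta\Theta\eps)+\eta t\beta$.
\end{pro}

\begin{proof}
The maps $A=\M(I-\eta\LL)$ and $B=\M(I-\eta L)$ are contractions for $\|\cdot\|_K$, and $\|A-B\|\le\eta\eps$. Let $F$ be centered. Since $B^i=(I-\eta L)^i\M^i$, \eqref{centered} gives $\|B^iF\|_K\le\nu_i\|F\|_K$. The identity
\[
A^k=B^k+\sum_{i<k}A^{k-1-i}(A-B)B^i,
\]
together with $\|A^k\|\le1$, then gives $\|A^kF\|_K\le\big(\nu_k+(1\wedge\eta\Theta\eps)\big)\|F\|_K$ for $k<t$. By \eqref{key},
\[
e_j=\eta\sum_{k<j}A^k\M z_{j-1-k}+\eta\sum_{k<j}A^k\M E_{j-1-k}.
\]
Apply the last bound to the first sum and $\|A^k\M\|\le1$ to the second.
\end{proof}

\begin{pro}\label{P3}
$\displaystyle\|e_t\|_\Lt\lesssim\sqrt{\eta\Theta\ell}\,\eps+\sqrt{\eta t}\,\beta+\sqrt\lambda\,\max_{j\le t}\|e_j\|_K$.
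\end{pro}

\begin{proof}
If $\eta\lambda>1$, then $\|e_t\|_\Lt\le\kappa\|e_t\|_K\le\sqrt\lambda\|e_t\|_K$. So assume $\eta\lambda\le1$, and put $R=(1-\eta\lambda)(I-\eta L)$. Since $I-\eta\LL=R+\eta\lambda(I-\eta L)+\eta(L-\LL)$ and $R$ commutes with $\M$, \eqref{key} gives
\begin{equation}\label{damped}
e_j=\eta\sum_{k=1}^j\M^kR^{k-1}\Big[z_{j-k}+E_{j-k}+\lambda(I-\eta L)e_{j-k}+(L-\LL)e_{j-k}\Big].
\end{equation}
Because $\eta L_\lambda\le2I$, we have $0\le R^{k-1}\le8\exp(-\eta kL_\lambda)$. Also $w^a\le\exp(w/2)$ for $w\ge0$ and $a\in\{\frac12,1\}$. The spectral theorem therefore gives
\[
c_k:=\|L_\lambda^{1/2}R^{k-1}\|\le\frac{8\exp(-\eta k\lambda/2)}{\sqrt{\eta k}},\qquad\|L_\lambda R^{k-1}\|\le\frac8{\eta k}.
\]
By Cauchy--Schwarz with $\nu_k^2\le\nu_k$, and by comparison with an integral, respectively,
\[
\eta\sum_{k=1}^tc_k\nu_{k-1}\le8\sqrt{\eta\Theta\ell},\qquad\eta\sum_{k=1}^tc_k\le8\int_0^{\eta t}\frac{\exp(-\lambda w/2)}{\sqrt w}\,dw\lesssim\sqrt{\eta t}\wedge\frac1{\sqrt\lambda}.
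\]
Take the norm $\|\cdot\|_\lambda$ in \eqref{damped}. Since $\|\M^kz_{j-k}\|_K\le\nu_{k-1}\eps$ by \eqref{centered}, the first three terms in the bracket contribute the three terms of the claim.

For the fourth term, put $U=\max_{j\le t}\|e_j\|_\lambda<\infty$. For $h\in\HK$,
\[
\|R^{k-1}(L-L_v)h\|_\lambda\le\|L_\lambda R^{k-1}\|\,\|L_\lambda^{-1/2}(L-L_v)L_\lambda^{-1/2}\|\,\|h\|_\lambda\le\frac{\|h\|_\lambda}{2\eta k\ell}.
\]
As $\sum_{k\le t}1/k\le\ell$, the fourth term contributes at most $U/2$. Take the maximum over $j\le t$, move $U/2$ to the left side, and use $\|e_t\|_\Lt\le U$.
\end{proof}

\section{Proofs of main theorems}

\begin{proof}[Proof of Theorem \ref{T1}]
Insert \eqref{param} and $\eta\cong\alpha$ into Propositions \ref{P2} and \ref{P3}. The highest power of $\Lambda$ that occurs is $\frac52\vee(2p+\frac32)$, and $\Lambda\lesssim_\delta\log\frac2\delta$.
\end{proof}

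\begin{proof}[Proof of Theorem \ref{T2}]
Since $\alpha\lesssim1$, the terms containing $\sigma$ in the mean square bound of Theorem \ref{T1} are covered by the fourth term of Theorem \ref{T2}. The other terms are at most
\begin{equation}\label{three}
\sqrt{\frac{\alpha\Theta}n}+\frac{\alpha\Theta}n+\frac{\alpha t}n(1\wedge\alpha\Theta).
\end{equation}
By Lemma \ref{gap} and $\Theta\le t$, this is $\lesssim_\delta\frac{\alpha^{1/2}}{1-\gamma}\sqrt{m/n}+\alpha t/n$. This proves the theorem with $c_\alpha=1\vee\alpha^{-1/2}$.

Under \eqref{mix} we have $\Theta\lesssim_\delta(1-\gamma)^{-1}$, so the first two terms of \eqref{three} are covered by the first term of the theorem. If $\bar t(1-\gamma)\ge\frac12$, then $1\wedge\alpha\Theta\le\sqrt{\alpha\Theta}\lesssim_\delta\sqrt{\alpha\bar t}$, and the last term of \eqref{three} is covered by the second term of the theorem. Otherwise $\gamma^{\bar t}\ge1-\bar t(1-\gamma)\ge\frac12$, and it is covered by the third.
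\end{proof}

The learning rates also require the known rate of the centralized iteration \cite{LZ}. To keep the paper self-contained we prove it, up to a logarithm, by the usual comparison with the population iteration \cite{YRC,LZ}.

\begin{lem}\label{central}
Assume \eqref{capacity}, \eqref{tuning} and $\alpha\cong1$. With probability at least $1-\delta$,
\[
\|\wh f_{t,D}-f_\rho\|_\Lt+T^{-\frac12}\|\wh f_{t,D}-f_\rho\|_K\lesssim\ell\Lambda^3T^{-r}.
\]
\end{lem}

\begin{proof}
In this proof $\lambda=1/T$, and it suffices to bound $\|\wh f_{t,D}-f_\rho\|_\lambda$. Put $\zeta=|D|^{-1}\sum_i\omega_iK_{x_i}$ and $\theta=\|L_\lambda^{-1/2}(L-L_D)\|$. We have $\|L_\lambda^{-1/2}K_x\|_K\le\kappa/\sqrt\lambda$ and $\mathbb E\|L_\lambda^{-1/2}K_x\|_K^2=\mathcal N(\lambda)$. So Lemma \ref{hilbert}, applied in $\HK$ and in the Hilbert--Schmidt class, gives with probability at least $1-\delta$
\[
\|L_\lambda^{-1/2}\zeta\|_K+\theta\lesssim\Lambda\Big(\frac1{|D|\sqrt\lambda}+\sqrt{\frac{\mathcal N(\lambda)}{|D|}}\Big)\lesssim\Lambda\lambda^r .
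\]
Let $V=L_D+\lambda I$. From $\|h\|_\lambda^2\le\|V^{1/2}h\|_K^2+\theta\|h\|_K\|h\|_\lambda$ we get $\|h\|_\lambda\le\|V^{1/2}h\|_K+\theta\|h\|_K$. Hence $L_\lambda^{1/2}V^{-1/2}$ and its adjoint have norm at most $1+\theta/\sqrt\lambda\lesssim\Lambda$. It follows that, for $1\le k\le t$,
\[
\|L_\lambda^{1/2}(I-\eta L_D)^{k-1}L_\lambda^{1/2}\|\lesssim\Lambda^2\|V(I-\eta L_D)^{k-1}\|\le\Lambda^2\Big(\lambda+\frac1{\eta k}\Big)\lesssim\frac{\Lambda^2}k .
\]
Let $b_j=(I-\eta L)^jf_\rho$ and $d_j=\wh f_{j,D}-f_\rho+b_j$. Then
\[
d_0=0,\qquad d_{j+1}=(I-\eta L_D)d_j+\eta\big[\zeta-(L-L_D)b_j\big].
\]
Since $\|b_j\|_K\le\|f_\rho\|_K$, iterating and using the two preceding bounds gives $\|d_t\|_\lambda\lesssim\ell\Lambda^3\lambda^r$. Finally, $f_\rho\in L^{r-1/2}\HK$ by \eqref{source}, so $\|b_t\|_\lambda\lesssim\sup_{x\ge0}(x+\lambda)^{1/2}x^{r-1/2}\exp(-\eta tx)\lesssim\lambda^r$.
\end{proof}

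In the next two proofs, Theorem \ref{T1} and Lemma \ref{central} are applied with $\delta/2$. For $\alpha\cong1$,
\begin{equation}\label{Delta}
\Delta\lesssim\frac\Theta{\sqrt n}+\frac{t\Theta}n+t^{p+\frac32}\sigma^{-2p}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T3}]
Lemma \ref{gap} gives $\Theta\lesssim m\bar t$. If $n\ge\bar t\,T^{2r+s/2}$, then $n/m=n^2/|D|\ge\bar t^2T^{2r}$, and so $n\gtrsim\Theta T^{2r}$. Under this last condition, $\Theta/n\lesssim T^{-2r}$ and $n\gtrsim T^{2r}\ge T$. By \eqref{Delta}, the bracket in Theorem \ref{T1} is then
\[
\lesssim T^{-r}+T^{-2r}+T^{1-3r}+T^{p+1}\sigma^{-2p}\lesssim T^{-r}+T^{p+1}\sigma^{-2p}.
\]
Add the bound of Lemma \ref{central}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
In both parts Lemma \ref{gap} gives $\Theta\lesssim\bar t$. So (a) follows from Theorem \ref{T1} and \eqref{Delta}. In (b) we have $n\ge n^2/|D|\ge\bar t^2T^{2r-1}$ and $n\ge\bar t\,T^{r+1/2}$. Hence the first two terms of \eqref{Delta} are $\lesssim T^{1/2-r}$. Add the bound of Lemma \ref{central}.
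\end{proof}

\section{An example on the role of the mixing inequality}\label{S7}

We show that \cite[Theorem 4]{YSZ} needs more than a bound on the eigenvalues of $\M$. Mehta and Schulman \cite{MS} constructed doubly stochastic matrices with a large spectral gap and small edge expansion. The matrix below is of this kind. Its shape and the parameter $a$ were suggested by the Hessenberg matrices in \cite{Meh}.

Index the agents by $0,\dots,d$, where $d=m-1$ is large. Put $a=m^{-1/d}$ and $w_k=(1-a^k)/k=\int_a^1x^{k-1}dx$. The integral shows that $w_{k+1}/w_k$ is increasing with values in $[a,1]$, and that $a^k/w_k$ decreases to the value $1$ at $k=d$. The probability row vectors $\pi_0=\mathbf 1_{\{0\}}$ and $\pi_k=a^k\mathbf 1_{\{0\}}+w_k\mathbf 1_{[1,k]}$, $1\le k\le d$, form a basis, and $\pi_d$ is uniform. Define $Q$ by $\pi_kQ=\pi_{(k+1)\wedge d}$. Its row and column sums are $1$, its eigenvalues are $1,0,\dots,0$, and its row $0$ is $\pi_1$. The sum of rows $1,\dots,k$ equals
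\[
\frac{w_{k+1}}{w_k}\mathbf 1_{[1,k+1]}-\frac{w_1a^k}{w_k}\mathbf 1_{\{1\}}\quad(k<d),\qquad\qquad\mathbf 1-\pi_1\quad(k=d).
\]
These vectors are nonnegative and increase with $k$, so $Q$ is nonnegative. Thus $\M=\frac12\big(I+(1-\frac1m)Q+\frac1mJ\big)$ is doubly stochastic with positive entries, $\gamma=\frac12$, and $[\M]_{00}\ge1-\frac{\log m}m$. With $t=\lfloor m/(4\log m)\rfloor$ we get $[\M^k]_{00}-\frac1m\ge\frac12$ for $k\le t$.

Take $K(x,x')=x\wedge x'$, with $x$ uniform on $[0,1]$ and $y$ an independent random sign. Let $W(x)=x$, $\alpha=p=s=1$ and $n=\sigma=m^4$. The bound of \cite[Theorem 4]{YSZ} is then $\sqrt{m/n}$, up to powers of $\log m$.

Put $\zeta_v=\frac1n\sum_{(x,y)\in D_v}yK_x$. The decentralized iterate is $\sum_{k<t}A^k\M(\zeta_v)_v$, and the centralized one is $\sum_{k<t}(I-L_D)^k\frac1m\sum_v\zeta_v$. Replacing every $L_v$ by $L$ turns $e_{t,0}$ into
\[
X=\sum_vP_v\zeta_v,\qquad P_v=\sum_{k<t}\Big([\M^{k+1}]_{0v}-\frac1m\Big)(I-L)^k .
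\]
By telescoping and Lemma \ref{hilbert}, with probability at least $1-1/m$,
\[
\|e_{t,0}-X\|_K\le t^2\max_v\|L-L_v\|\,\max_v\|\zeta_v\|_K\lesssim\frac{t^2\log^2m}n\lesssim\frac1{\sqrt n}.
\]
The $i$th eigenvalue of $L$ is $\cong i^{-2}$, and $P_0\ge t/4$ on the eigenspaces with eigenvalue at most $1/(2t)$. So $\mathbb E\|X\|_K^2\ge\operatorname{Tr}(P_0^2L)/n\gtrsim t^{3/2}/n$. Moreover, $X$ is a sum of $mn$ independent mean zero vectors of norm at most $t/n$. Therefore
\[
\mathbb E\|X\|_K^4\le3(\mathbb E\|X\|_K^2)^2+mt^4/n^3\lesssim(\mathbb E\|X\|_K^2)^2 .
\]
By the Paley--Zygmund inequality, $\|e_{t,0}\|_K\gtrsim t^{3/4}/\sqrt n$ with probability bounded away from zero. This exceeds the claimed bound by a factor $m^{1/4}$, up to logarithms.

\end{document}
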